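\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb Z_{\geq 0}^d}
\newcommand{\R}{\mathbb R}
\newcommand{\ab}{\overline{\alpha}}
\DeclareMathOperator{\conv}{conv}

\title{Minimal linear aberration of experimental designs
by exchange and rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimental design usually identifies many polynomial models.
Berstein, Maruri-Aguilar, Onn, Riccomagno and Wynn showed that the least
weighted average degree among them is attained at a vertex of the state
polytope, and they bounded this minimum for generic designs. Short proofs
of both results are given. The first exchanges a single monomial and needs
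no Gr\"obner basis or normal form. The second rounds down inside an
integral. It gives both bounds in one chain of inequalities, with optimal
additive constants.
\end{abstract}

\section{Introduction}

The polynomials that vanish on an experimental design determine which
regression models it can identify. This is the basis of the algebraic
method of \citet{PW}, which selects one identifiable model for each
ordering of the monomials; see \citet{MW} for a survey. The main result of
\citet{BMORW} is that the models so selected have minimal average degree.
The aim of this paper is to prove that result, and the bounds that
accompany it, directly from the definitions.

A \emph{design} is a set $D\subset\R^d$ of $n\geq1$ points. A \emph{model}
is a set $L\subset\Z$ of $n$ exponents, where $\alpha$ stands for the
monomial $x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d}$. The model is
\emph{identifiable} if the matrix $[x^\alpha]_{x\in D,\alpha\in L}$ is
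invertible, that is, if its monomials form a basis of the functions on $D$.

\begin{definition}
A \emph{weight vector} is a vector $w\in\R^d_{\geq0}$ with $\sum_i w_i=1$.
The \emph{exponent sum} and the \emph{linear aberration} of a model $L$ are
\[
\ab_L=\sum_{\alpha\in L}\alpha,\qquad A(w,L)=\frac1n\,w^T\ab_L .
\]
\end{definition}

The closest earlier proof of minimality is that of \citet{BOT}, which
builds on \citet{OS}. It sorts two models and compares them term by term
through normal forms. Here the term ordering is applied to the exponent
sums themselves. One basis exchange, of the kind familiar from the greedy
algorithm \citep{Gale,Edmonds}, then shows both that the algebraic model is
identifiable and that it is minimal. For the bounds we keep the simplex and
the unit cells of \citet{BMORW}, and use the fact that each of these two
regions minimises an integral.

Section~\ref{sec:alg} contains two lemmas on term orderings.
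Section~\ref{sec:min} proves the minimality theorem, the optimality of
generic designs and the bounds. These are Theorems 3, 4 and 6 of
\citet{BMORW}, in the numbering of the arXiv version.
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} compares
the proofs with earlier ones.

\section{Term orderings and the state polytope}\label{sec:alg}

A \emph{term ordering} is a well-ordering $\succ$ of $\Z$, with least
element $0$, such that $\alpha\succ\beta$ implies
$\alpha+\gamma\succ\beta+\gamma$. In particular, inequalities can be added.
Asking only for a total ordering gives the same notion, by Dickson's lemma
\citep[Ch.~2, \S4]{CLO}. A weight vector $w$ defines a term ordering
$\succ_w$: compare the values $w^T\alpha$ and break ties lexicographically.

The algebraic method selects the set
\[
L(D,\succ)=\{\alpha: x^\alpha\text{ is not, on $D$, a linear combination of
the }x^\beta,\ \beta\prec\alpha\}.
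\]
Its complement consists of the leading exponents of the nonzero polynomials
vanishing on $D$, so this is the usual set of standard exponents of the
design ideal. A relation on $D$ can be multiplied by any monomial. Hence
$L(D,\succ)$ is a \emph{staircase}: with $\alpha$ it contains every
exponent that is componentwise at most $\alpha$.

\begin{lemma}\label{lem:exchange}
The set $L=L(D,\succ)$ is an identifiable model, and $\ab_L\prec\ab_M$ for
every other identifiable model $M$.
\end{lemma}

\begin{proof}
Polynomials interpolate any data on $D$, so identifiable models exist. Let
$M$ be any one whose exponent sum is least under $\succ$. We show that
$M=L$.

Suppose that $\alpha\in M\setminus L$. On $D$, the monomial $x^\alpha$ is a
combination of monomials $x^\beta$ with $\beta\prec\alpha$. Since
$x^\alpha$ lies outside the span of the other monomials of $M$, so does one
of these $x^\beta$. Exchanging $\alpha$ for this $\beta$ gives an
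identifiable model with a smaller sum, a contradiction. Thus
$M\subseteq L$.

The monomials of $L$ are independent on $D$, since a relation would express
its largest monomial through smaller ones. So $|L|\leq n$ and $M=L$.
\end{proof}

Write $\mathcal L_s(D)$ for the set of identifiable staircase models. It is
finite, because a staircase of size $n$ lies in $\{0,\ldots,n-1\}^d$.

\begin{definition}
The \emph{algebraic fan} $\mathcal L_a(D)\subseteq\mathcal L_s(D)$ consists
of the models $L(D,\succ)$ for all term orderings $\succ$. The \emph{state
polytope} is $\mathcal S(D)=\conv\{\ab_L:L\in\mathcal L_a(D)\}$.
\end{definition}

The fan and the polytope go back to \citet{MR} and \citet{BM}. To pass from
orderings to weights we use a classical separation argument; compare
\citet[Proposition~1.11]{St}.

\begin{lemma}\label{lem:weight}
For a term ordering $\succ$ and a finite set $F\subset\Z$, there is a
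positive weight vector $u$ such that $u^T\alpha>u^T\beta$ whenever
$\alpha,\beta\in F$ and $\alpha\succ\beta$.
\end{lemma}

\begin{proof}
Add $0$ and the unit vectors to $F$, and let $K$ be the convex hull of the
differences $\alpha-\beta$ in question. If $0\in K$, then $0$ is a rational
convex combination of these integer vectors. Clearing denominators gives
nonempty sums $\sum_j\alpha^{(j)}=\sum_j\beta^{(j)}$ with every
$\alpha^{(j)}\succ\beta^{(j)}$, which is impossible. So the point $u$ of
$K$ nearest to $0$ satisfies $u^Tv\geq u^Tu>0$ for all $v\in K$. It is
positive because $K$ contains the unit vectors. Rescale it to have sum one.
\end{proof}

\section{Models of minimal aberration}\label{sec:min}

The main theorem now follows by reading Lemma~\ref{lem:exchange} in terms
of weights.

\begin{theorem}[\citealp{BMORW}]\label{th:main}
Let $D\subset\R^d$ be a design with $n$ points.
\begin{enumerate}
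\item[i)] For every weight vector $w$ there is a vertex $\alpha^*$ of
$\mathcal S(D)$ such that
\[
\frac1n\,w^T\alpha^*=\min_{M\in\mathcal L_s(D)}A(w,M)
=\min_{M\text{ identifiable}}A(w,M).
\]
\item[ii)] The map $L\mapsto\ab_L$ is a bijection from $\mathcal L_a(D)$ to
the vertices of $\mathcal S(D)$. For each vertex $\ab_L$ there is a positive
weight vector $w^*$ such that $L$ is the only minimiser of $A(w^*,\cdot)$
over $\mathcal L_s(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with ii). Let $L=L(D,\succ)$, and let $w^*$ be given by
Lemma~\ref{lem:weight} for $F=\{\ab_M:M\in\mathcal L_s(D)\}$. By
Lemma~\ref{lem:exchange}, $A(w^*,L)<A(w^*,M)$ for every other
$M\in\mathcal L_s(D)$. So $\ab_L$ is a vertex, and no other model in the
fan has the same sum. Every vertex arises in this way, by the definition of
$\mathcal S(D)$.

For i), take $L=L(D,\succ_w)$ and $\alpha^*=\ab_L$.
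Lemma~\ref{lem:exchange} gives $w^T\ab_L\leq w^T\ab_M$ for every
identifiable $M$.
\end{proof}

The second display in Theorem~3 of \citet{BMORW} is printed with a minimum
over weights. We read it, as their proof does, as a minimum over models
with $w^*$ fixed.

\subsection{Generic designs}

A model is a \emph{corner cut} if a hyperplane strictly separates it from
its complement in $\Z$. A design is \emph{generic} if it identifies every
corner cut of size $n$; see \citet{OS}. Generic designs exist. Following
\citet{BT}, take distinct primes $p_1,\ldots,p_d$ and put
\begin{equation}\label{eq:primes}
D=\{(p_1^k,\ldots,p_d^k):k=0,\ldots,n-1\}.
\end{equation}
The matrix of any model $L$ is then a Vandermonde matrix in the distinct
numbers $p^\alpha$, $\alpha\in L$, so every model is identifiable.

The least aberration that a design of size $n$ can achieve is
\[
A^*(w,n)=\min_{|D|=n}\ \min_{L\in\mathcal L_a(D)}A(w,L).
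\]
Let $C$ be the staircase formed by the first $n$ exponents under $\succ_w$.

\begin{theorem}[\citealp{BMORW}]\label{th:generic}
For every weight vector $w$ we have $A^*(w,n)=A(w,C)$, and every generic
design attains this minimum.
\end{theorem}

\begin{proof}
The set $C$ carries the $n$ smallest values of $w^T\alpha$, so no model has
smaller aberration. By Theorem~\ref{th:main} it remains to check that $C$
is a corner cut. Lemma~\ref{lem:weight}, applied to $\succ_w$ and
$F=\{0,\ldots,n\}^d$, gives a positive $u$ and a number $t$ with
$u^T\alpha<t$ on $C$ and $u^T\alpha>t$ on $F\setminus C$. An exponent
outside $F$ has some $\alpha_i>n$. Since $n$ times the $i$th unit vector
lies in $F\setminus C$, it too satisfies $u^T\alpha>nu_i>t$.
\end{proof}

\subsection{Bounds by rounding}

Let $w$ be a positive weight vector, with geometric mean $g(w)$. The
\emph{equivalent simplex} of \citet{BMORW} is
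\[
S(w)=\{v\in\R^d_{\geq0}:w^Tv\leq c\},\qquad c=(n\,d!)^{1/d}g(w).
\]
It has volume $n$. For $0\leq t\leq c$, the fraction of it on which
$w^Tv\leq t$ is $(t/c)^d$. Its aberration is therefore
\[
A(w,S(w)):=\frac1n\int_{S(w)}w^Tv\,dv=\frac{d}{d+1}\,(n\,d!)^{1/d}g(w).
\]

We use the simplest case of the bathtub principle
\citep[Theorem~1.14]{LL}. Let $E$ and $E'$ have the same finite volume, and
let $f$ be integrable on both, with $f\leq t$ on $E$ and $f\geq t$ on
$E'\setminus E$. Then
\begin{equation}\label{eq:bath}
\int_{E'}f-\int_Ef=\int_{E'\setminus E}(f-t)+\int_{E\setminus E'}(t-f)\geq0 .
\end{equation}

\begin{theorem}\label{th:bounds}
For all $n,d\geq1$ and every positive weight vector $w$,
\[
A(w,S(w))-\tfrac12\ \leq\ A^*(w,n)\ \leq\ A(w,S(w)).
\]
In particular, the bounds $A(w,S(w))\pm1$ of \citet{BMORW} hold.
\end{theorem}

\begin{proof}
Write $\lfloor v\rfloor$ for the componentwise integer part. The set
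$Q=\{v:\lfloor v\rfloor\in C\}$ consists of $n$ unit cubes, so it has the
same volume as $S=S(w)$. We claim that
\[
\int_Q w^T\lfloor v\rfloor\,dv\ \leq\ \int_S w^T\lfloor v\rfloor\,dv
\ \leq\ \int_S w^Tv\,dv\ \leq\ \int_Q w^Tv\,dv .
\]
The first inequality is \eqref{eq:bath} with $E=Q$ and
$t=\max_{\alpha\in C}w^T\alpha$. The second holds because
$\lfloor v\rfloor\leq v$. The third is \eqref{eq:bath} with $E=S$ and $t=c$.

The left end equals $w^T\ab_C=nA^*(w,n)$. The right end exceeds it by
$n/2$, because each coordinate of $v-\lfloor v\rfloor$ has mean $1/2$ on
each cube. Divide by $n$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that a minimiser need not be a vertex when $w$
leaves ties. The second concerns the constants in Theorem~\ref{th:bounds}.

\begin{example}
Take the design \eqref{eq:primes} with $d=2$, $n=4$, and let $w=(1/2,1/2)$.
The models of least aberration consist of $1,x_1,x_2$ and one of
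$x_1^2$, $x_1x_2$, $x_2^2$. Their exponent sums are $(3,1)$, $(2,2)$ and
$(1,3)$. Every term ordering places $(2,2)$ between the other two. By
Lemma~\ref{lem:exchange}, the middle model is not in the algebraic fan.
\end{example}

\begin{example}
Take $w_i=1/d$ and $n=\binom{k+d}{d}$, so that $C$ consists of the
exponents of total degree at most $k$. The $d+1$ quantities
$\alpha_1,\ldots,\alpha_d$ and $k-\sum_i\alpha_i$ have the same mean over
$C$, by symmetry. Hence $A^*(w,n)=k/(d+1)$, and as $k\to\infty$,
\[
A(w,S(w))-A^*(w,n)=\frac{\big((k+1)\cdots(k+d)\big)^{1/d}-k}{d+1}
\longrightarrow\frac12 .
\]
If instead $n$ and $d\geq2$ are fixed and $w_1\to0$, then
$0\leq A^*(w,n)\leq A(w,S(w))\to0$. So neither additive constant can be
improved in any dimension $d\geq2$.
\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Connection with earlier proofs of minimality}

The proof in \citet{BMORW} minimises over the algebraic fan and relies on
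the theory of the state polytope. The comparison with identifiable models
outside the fan is proved in Section~2 of \citet{BOT}. That proof starts
from Macaulay's theorem that the standard monomials form a basis. It shows
that normal forms involve only smaller monomials (Proposition~2.1), and
deduces a term by term comparison of sorted models (Proposition~2.2). It
then uses the fact that every initial ideal comes from a generic weight
vector, and reaches other weights by density (Theorem~2.4).

Lemma~\ref{lem:exchange} replaces the first three steps by one exchange,
and Macaulay's theorem for designs is part of its conclusion. Of the fourth
step only Lemma~\ref{lem:weight} remains. It is applied to the exponent
sums, so there is no need for a finite Gr\"obner basis or for a check that
the weight reproduces the initial ideal. The density argument is not
needed. What we give up is the term by term comparison, which the theorem
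does not use.

\subsection{Connection with lattice point bounds}

\citet{BMORW} compare two unions of cells with two simplices, using a
cutting hyperplane and several movements of mass. The third inequality in
the proof of Theorem~\ref{th:bounds} is theirs. The step added here is the
first: $Q$ minimises the integral of $w^T\lfloor v\rfloor$ for the same
reason that $S(w)$ minimises the integral of $w^Tv$. This removes the
shifted regions and the remaining comparisons.

No priority is claimed for the improved constants. After a shift and a
rescaling, the lower bound follows from Theorem~2 of \citet{LLTZ}, an
estimate for Riesz means which they attribute to \citet{LYZ}. One chooses
the threshold as in the proof of their Theorem~5. The upper bound can also
be obtained by integrating the classical estimate that a simplex
$\{v\geq0:w^Tv\leq t\}$ contains at least as many lattice points as its
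volume; see \citet[Remark~7.2]{LYZ} for the covering argument. The proof
above gives both bounds at once, without Riesz means or counting functions.

\end{document}
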